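# Convergence and Complexity of the Absolute Newton Method for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absolute Newton method takes full Newton steps for the system $w-Mz=q$, $w_iz_i=0$, and discards all signs after each step. Three results on its behavior in exact arithmetic are proved. First, suppose that $M$ has positive diagonal part $D$, that $|I-D^{-1}M|$ has spectral radius less than $4/5$, and that $q$ has no zero component. Then the method converges from almost every positive starting point. Second, within this class it can take more than $2^{2^{n-1}}$ steps to approach the solution, for a bidiagonal matrix and with data and starting point of $O(\log n)$ bits per entry. Third, for an open set of problems with nonsymmetric positive definite matrices of order five, the method fails to converge from a set of starting points of positive measure. These problems also show that $4/5$ cannot be replaced by any constant greater than $1$.

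**Key words.** absolute Newton method, linear complementarity problem, global convergence, iteration complexity, heteroclinic cycle

**AMS subject classifications.** 65H10, 90C33, 37C29

## 1. Introduction

For a real $n\times n$ matrix $M$ and a real $n$-vector $q$, the linear complementarity problem (LCP) $(q,M)$ asks for a nonnegative zero $x=(w,z)$ of

$$F(x)=(w-Mz-q,\ w_1z_1,\ \dots,\ w_nz_n).$$

A simple way to impose nonnegativity on Newton's method is the *absolute Newton iteration*

$$x\longmapsto \left|x-[DF(x)]^{-1}F(x)\right|,$$

with absolute values taken componentwise. The device has been successful on chemical equilibrium equations [9]. Watson, Bixler, and Poore [15, §8] applied it to the LCP. For nondegenerate $M$ they determined when $DF$ is invertible at a zero. They also reported failures from distant starting points for P-matrices, and left the dynamics unexplained. We know of no later global analysis.

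More is known about related methods. Newton's method for piecewise linear formulations converges globally under sign or norm conditions [1], [13], and can cycle for P-matrices [3]. Pivoting methods can cycle [14] or take exponentially many steps [11], [12]. These methods move among the $2^n$ complementary bases, so a run that never repeats a basis has at most $2^n$ steps. The Newton direction for $F$ is the primal-dual affine scaling direction [10], whose damped iteration can behave chaotically [4]. None of these results covers the absolute Newton iteration.

The present paper asks for which matrices the iteration converges from almost every starting point, and how long it can take when it does. We prove convergence for a class that contains all triangular P-matrices, and show that the number of steps can nevertheless be *doubly* exponential in $n$. Outside this class, positive definiteness does not guarantee convergence.

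The two negative results have a common cause. Near an infeasible basic solution, a variable of size $2^{-T}$ that should enter the basis only doubles at each step. During the $T$ steps that it needs, variables that are not yet wanted shrink to about $2^{-T^2/2}$. If one of them is wanted next, the waiting time has been roughly squared.

Delays that compound along a chain were used by Li et al. [8] for softmax policy gradient methods, and doubly exponential lower bounds are also known for learning in games [2]. Our cyclic matrices are those of [3], [11], [14], and lengthening stays near saddle points are familiar from heteroclinic attractors [7]. An additional difficulty here is that a Newton step can make a variable arbitrarily small by cancellation. This has to be controlled along an infinite orbit.

Section 2 fixes notation, §3 proves convergence, §4 gives the lower bound, and §5 proves nonconvergence. Section 6 returns briefly to chemical equilibrium, and §7 concludes.

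## 2. Preliminaries

We write $E^n$ for real $n$-space, $e$ for the vector of ones, and $\|\cdot\|$ for the max norm. A *P-matrix* has positive principal minors. For such a matrix, $(q,M)$ has a unique solution, every principal pivot transform is a P-matrix, and $Mv>0$ for some $v>0$. Positive definite matrices, which need not be symmetric, are P-matrices. So are strictly diagonally dominant matrices with positive diagonal. See [6] for these facts.

It is convenient to retain the signs. For $k\ge1$, let $(w^{(k)},z^{(k)})$ be the $k$th Newton point *before* absolute values are taken. These points lie in the affine space $\Omega=\{(w,z)\mid w-Mz=q\}$. A prime denotes the next point, so that one step is

$$w'-Mz'=q,\qquad |z_i|\,w_i'+|w_i|\,z_i'=|w_iz_i|\quad(i=1,\dots,n).\tag{2.1}$$

For a P-matrix the step is defined whenever $|w|+|z|>0$, because

$$\det\bigl(\operatorname{diag}|w|+\operatorname{diag}|z|\,M\bigr)=\sum_{B}\det M_{BB}\prod_{i\in B}|z_i|\prod_{i\notin B}|w_i|>0.\tag{2.2}$$

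Let $N_0$ denote the step as a map from the positive orthant of $E^{2n}$ to $\Omega$, and let $N$ denote the step on $\Omega$. The iteration commutes with positive diagonal scalings of $w$ and of $z$.

Fix an index, drop it from the notation, and put $y=z-w$ and $\theta=|z|/(|z|+|w|)$. Then (2.1) gives

$$\begin{aligned}z'&=\theta\,(y'+|w|)=\theta y'+(1-\theta)|z|,\\ w'&=(1-\theta)(|z|-y')=\theta|w|-(1-\theta)y'.\end{aligned}\tag{2.3}$$

A component that vanishes stays zero. We call a starting point $x^{(0)}>0$ *regular* if no component of any iterate vanishes.

**LEMMA 2.1.** *Let $M$ be a P-matrix. Then $N_0$ is a submersion. If $q$ has no zero component, then almost every positive starting point is regular.*

*Proof.* Differentiating (2.1) at a positive point gives

$$z_i\,dw_i'+w_i\,dz_i'=(z_i-z_i')\,dw_i+(w_i-w_i')\,dz_i.$$

By (2.1), the two coefficients on the right cannot both vanish. Together with (2.2), this shows that $N_0$ is a submersion.

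The points of $\Omega$ with a zero component form a null set, so it remains to show that preimages of null sets under $N$ are null. Use $z$ as a coordinate on $\Omega$. Where $w_i$ and $z_i$ have fixed signs $\sigma_i$ and $\tau_i$, the map $N$ agrees with the rational map defined by

$$z_i'=\tau_iz_i(1-\sigma_iw_i'/w_i).$$

This rational map is analytic at $z=0$. It suffices to show that its Jacobian determinant is not identically zero.

Let $J=\{i\mid\sigma_i=1\}$, and consider small $z$ supported on $J$. For $i\notin J$, the only nonzero entry in row $i$ of the Jacobian matrix is the diagonal one, which is near $\pm2$. For $i\in J$,

$$z_i'=\tau_iz_i(M_{JJ}z_J)_i/q_i+O(\|z\|^3).$$

Choose $v>0$ with $M_{JJ}v>0$. By (2.2), $\operatorname{diag}(M_{JJ}v)+\operatorname{diag}(v)M_{JJ}$ is invertible. Hence the Jacobian determinant is nonzero at $z_J=tv$ for small $t>0$. □

## 3. Global convergence

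The argument rests on an estimate for a single complementary pair.

**LEMMA 3.1.** *Let $w^{(k)},z^{(k)}$ be bounded sequences of nonzero numbers satisfying (2.3). Suppose that $a\le y^{(k)}\le b$ for all large $k$, and let $d=b-a$. Then*

$$\max\{b,0\}-d\ \le\ \liminf z^{(k)}\ \le\ \limsup z^{(k)}\ \le\ \max\{b,0\}+d/4.$$

*Proof.* We consider only large $k$, and first show that $\liminf z^{(k)}\ge a$. If $a\le0$, then $z'\ge\theta a\ge a$. If $a>0$, then $z'>0$, and $z\ge a$ implies $z'\ge a$. While $0<z<a$ we have $w<0$, so $\theta=z/y\ge z/b$ and

$$a-z'\le(1-z/b)(a-z).$$

Thus $z$ either reaches $a$ or increases to $a$.

Interchanging $w$ and $z$ gives $\liminf w^{(k)}\ge-b$, and hence $\liminf z^{(k)}\ge a-b$. Since $\max\{a,a-b\}=\max\{b,0\}-d$, the lower bound follows.

For the upper bound let $\mu=\min\{w,z\}$, so that $z=\max\{y,0\}+\mu$. If $\mu>0$ and $R$ bounds both sequences, then

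$$\mu'\le \frac{wz}{w+z}\le\frac{\mu R}{\mu+R}.$$

Now let $\mu<0$. By (2.1), $w$ and $z$ are not both negative, so by symmetry we may assume $z<0<w$. Put $s=|z|+|w|=-y$ and $\Delta=y'-y\le d$. Then

$$z'=\theta(\Delta-\theta s),\qquad w'=(1-\theta)(\theta s+s-\Delta).$$

If $\Delta\le s$, then $z'\le\theta(1-\theta)\Delta\le d/4$. If $\Delta>s$, then $w'\le\theta(1-\theta)s\le d/4$.

Thus a negative $\mu$ is followed by $\mu'\le d/4$, while along a run of positive values $1/\mu$ increases by at least $1/R$ per step. Therefore $\limsup\mu^{(k)}\le d/4$. □

For a matrix $M$ with positive diagonal part $D$, let $\beta(M)$ be the spectral radius of $|I-D^{-1}M|$.

**THEOREM 3.2.** *Let $M$ have positive diagonal and $\beta(M)<4/5$, and let $q\in E^n$. Then the absolute Newton iteration converges to the solution of $(q,M)$ from every regular starting point. If $q$ has no zero component, it does so from almost every positive starting point.*

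*Proof.* After positive diagonal scalings, $M=I-C$ with $\|C\|<4/5$. In particular $M$ is a P-matrix, and $y^{(k)}=Cz^{(k)}-q$ for $k\ge1$. Applying (2.3) to a largest component of $|z'|$ gives

$$\|z'\|\le\max\bigl\{\|z\|,\ \|q\|/(1-\|C\|)\bigr\}.$$

Hence the iterates are bounded.

Let $\omega=\max_i\bigl(\limsup z_i^{(k)}-\liminf z_i^{(k)}\bigr)$. The upper and lower limits of each $y_i^{(k)}$ differ by at most $\|C\|\omega$. Lemma 3.1 gives $\omega\le\frac54\|C\|\omega$, so $\omega=0$ and the iterates have a limit $(\bar w,\bar z)\in\Omega$. Applying Lemma 3.1 with arbitrarily small $d$ gives $\bar z_i=\max\{\bar y_i,0\}$, and therefore $\bar w_i=\max\{-\bar y_i,0\}$. So the limit solves the LCP. The last assertion follows from Lemma 2.1. □

Every triangular P-matrix has $\beta(M)=0$, however large its off-diagonal entries are.

## 4. A doubly exponential lower bound

In this section $n\ge2$, $Y=28n$, and $s=\lceil3.6\ln Y\rceil$. Since $Y\ge56$, we have $(7/4)^s\ge Y^2$ and $3^{s+1}\le Y^5$. Consider

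$$M=\begin{pmatrix}1&&&\\-1&1&&\\&\ddots&\ddots&\\&&-1&1\end{pmatrix},\qquad q_1=-Y,\qquad q_2,\dots,q_n\in[5,6].\tag{4.1}$$

The solution is $\bar w=0$, $\bar z_i=Y-q_2-\dots-q_i\ge22n$. For $k\ge1$,

$$y_1^{(k)}=Y,\qquad y_{i+1}^{(k)}=z_i^{(k)}-q_{i+1}.$$

The following lemma describes a component once it has begun to move.

**LEMMA 4.1.** *Let $3Y/4\le a\le Y$. Suppose that, for one index, $1<z^{(\tau)}\le Y$ and $a\le y^{(k)}\le Y$ for all $k\ge\tau$. Then, from time $\tau$ on:*

(a) *$z^{(k)}$ increases while it is below $a$, and otherwise remains in $[a,Y]$;*

(b) *$z^{(k)}\ge a-1$ for $k\ge\tau+s$;*

(c) *at most one term $z^{(k)}$ lies in $[4.5,6.5]$.*

*Proof.* By (2.3), $z'$ is a convex combination of $z$ and $y'$. If $z<a$, then $\theta=z/y$, so $z'\ge z+z(a-z)/Y$. This proves (a). It also gives $z'\ge3z/2$ for $z\le7$, which proves (c). As long as $z'<a$, the ratio $z/(a-z)$ is multiplied by at least $(Y+a-z)/(Y-z)\ge7/4$. It starts above $1/Y$, so after $s$ such steps it exceeds $Y$. This proves (b). □

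**THEOREM 4.2.** *Fix any starting point with*

$$4\le w_i^{(0)}\le8,\qquad 0<z_i^{(0)}\le Y^{-8}\qquad(i=1,\dots,n).\tag{4.2}$$

*There are $q_2,\dots,q_n\in\{5,6\}$ for which the absolute Newton iteration for (4.1) is well defined and satisfies*

$$|z_n^{(k)}|\le1\quad\text{for all } k\le10\cdot2^{2^{n-1}},$$

*although $\bar z_n\ge22n$. The same conclusion holds with probability at least $1-1/n$ when $q_2,\dots,q_n$ are independent and uniform on $[5,6]$.*

*Proof.* Put $a_i=Y-7(i-1)$ and $T_i=10\cdot2^{2^{i-1}}$, so that $T_1=20$ and $T_{i+1}=T_i^2/10$. The sequence $z_i^{(k)}$ does not depend on $q_{i+1},\dots,q_n$. Let $\tau_i\le\infty$ be the first $k$ with $|z_i^{(k)}|>1$. Choosing the $q_i$ in turn, we prove by induction:

(i) $|z_i^{(k)}|\le(3/4)^k$ for $k\le T_i$;

(ii) if $\tau_i<\infty$, then index $i$ satisfies the hypotheses of Lemma 4.1 with $\tau=\tau_i$ and $a=a_i$.

For $i=1$, (2.3) gives $0<z_1^{(1)}\le Y^{-7}$, and thereafter $z_1'=z_1(2-z_1/Y)$. Both claims follow, since $(8/3)^{20}<Y^7$.

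Assume the claims for some $i<n$. Write $u=z_i$, $T=T_i$, and $\tau=\tau_i>T$, and let $w,z,y$ refer to index $i+1$. We require

$$|y^{(k)}|=|u^{(k)}-q_{i+1}|\ge Y^{-2}\quad\text{for all }k\ge1.\tag{4.3}$$

By Lemma 4.1(c), this excludes from $[5,6]$ at most an interval of length $2Y^{-2}$. So (4.3) holds for $q_{i+1}=5$ or $q_{i+1}=6$, and it fails with probability at most $2Y^{-2}$ for a random $q_{i+1}$. It also ensures that every step is defined.

For $1\le k<\tau$ we have $4\le-y^{(k)}\le7$. By (2.3), $w^{(k)}$ stays in $[4,8]$, and

$$|z^{(k)}|\le|z^{(k-1)}|\,\bigl|1+y^{(k)}/w^{(k-1)}\bigr|\le\tfrac34|z^{(k-1)}|.\tag{4.4}$$

If $\tau=\infty$, this proves both claims. Suppose then that $\tau<\infty$. After the first step, $y'+w=z+u'-u$. Hence (i) and (4.4) give, for $2\le k\le T$,

$$|z^{(k)}|\le\tfrac14|z^{(k-1)}|\bigl(|z^{(k-1)}|+|u^{(k)}|+|u^{(k-1)}|\bigr)\le(3/4)^k|z^{(k-1)}|.$$

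Consequently

$$|z^{(k)}|\le Y^{-8}(3/4)^{T(T+1)/2}\qquad(T\le k<\tau).\tag{4.5}$$

From time $\tau-1$ on we use the bound $|z'|\le|z|(1+|y'|/|y|)$, which follows from (2.3). By Lemma 4.1(a), $y$ increases until $u$ reaches $a_i$, and afterwards stays in $[Y/2,Y]$. In the first period each factor is at most $2\max\{1,|y'|/|y|\}$. Since $|y|$ first decreases and then increases, (4.3) bounds the product of these maxima by $Y^3$. In the second period each factor is at most $3$. Thus

$$|z^{(k)}|\le Y^{-5}\,3^{k-\tau+1}(3/4)^{T(T+1)/2}\qquad(k\ge\tau-1).\tag{4.6}$$

Since $3^{s+1}\le Y^5$, it follows that $\tau_{i+1}>\tau+s$. By Lemma 4.1(b), $a_{i+1}\le y^{(k)}\le Y$ for $k\ge\tau+s$. If $\tau_{i+1}$ is finite, (2.3) then shows that $z^{(\tau_{i+1})}$ is positive and at most $Y$. This proves (ii).

By (4.5) and (4.6), $|z^{(k)}|\le3^{k-T}(3/4)^{T(T+1)/2}$ for all $k\ge T$. Because $(4/3)^5>4$, this is at most $(3/4)^k$ when $k-T\le T(T-1)/10$. Together with (4.4), this proves (i) for $k\le T^2/10=T_{i+1}$.

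Claim (i) for $i=n$ is the desired bound. In the random case, the total probability of violating (4.3) is at most $2nY^{-2}<1/n$. □

By Theorem 3.2, for almost every point in (4.2) the iteration does converge for all $2^{n-1}$ integer choices of $q$. For $n=8$, one of these problems requires more than $10^{39}$ steps, although forward substitution solves it at once.

The small values of $z^{(0)}$ can be scaled away. For the problem $(q/4,\ Y^{-8}M/8)$, the theorem applies to every starting point in $[1,2]^{2n}$, including $e$. The data still have $O(\log n)$ bits per entry.

## 5. Nonconvergence for positive definite matrices

Let $n=5$, with indices $0,\dots,4$ taken modulo $5$. For $c>1$ define $M_c$ by

$$(M_cz)_i=z_i+cz_{i-1}.$$

Its proper principal minors equal $1$ and its determinant is $1+c^5$, so it is a P-matrix. It is positive definite when $c<1/\cos(\pi/5)=\sqrt5-1$. Also $\beta(M_c)=c$, and the solution of $(-e,M_c)$ has $\bar z=e/(1+c)>0$.

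A *basis* is the set $B$ of indices for which $z_i$, rather than $w_i$, is basic. Let $b_i$ be the basic and $\xi_i$ the nonbasic member of the $i$th pair. On $\Omega$ we have $b=\bar q+\bar M\xi$, where $\bar M$ is a principal pivot transform of $M$. An index is *feasible* if $\bar q_i>0$ and *infeasible* if $\bar q_i<0$. For $(-e,M_c)$, with $g=c^2-c+1$, substitution gives the following table.

| Basis | $\bar q$ | Infeasible indices |
|---|---|---|
| $B_0=\{0,1,3\}$ | $(1,\ 1-c,\ -g,\ 1,\ c-1)$ | $1,2$ |
| $B_1=\{0,1,2,3\}$ | $(1,\ 1-c,\ g,\ 1-cg,\ c(1-cg)-1)$ | $1,3,4$ |
| $B_2=\{0,2,3\}$ | $(1,\ c-1,\ 1,\ 1-c,\ -g)$ | $3,4$ |

A *round* consists of the pivot on index $2$ from $B_0$ to $B_1$, followed by the pivot on index $1$ from $B_1$ to $B_2$. Since $B_2=B_0+2$, the round can be repeated after relabeling $i$ as $i-2$. In $B_0$ we have $\bar m_{32}=-c$ and $\bar m_{42}=-c^2$, so

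$$|\bar m_{42}/\bar q_4|>|\bar m_{32}/\bar q_3|.\tag{5.1}$$

Call a P-matrix *generic* if none of its principal pivot transforms has a zero entry. Such matrices form an open set of full measure among the P-matrices. For the rest of the section, fix $(q,M)$ near $(-e,M_c)$ with $M$ generic. We take it so near that $\bar z>0$, and that the signs in the table and (5.1) persist for all five labelings. Logarithms are to base $2$, and constants may depend on $(q,M)$.

In any basis, (2.1) reads

$$\xi_i'=p_i|\xi_i|,\qquad p_i=1-\frac{b_i'}{|b_i|},\qquad \bigl(\operatorname{diag}|b|+\bar M\operatorname{diag}|\xi|\bigr)p=|b|-\bar q.\tag{5.2}$$

For the bases above, on each orthant near $\xi=0$, the vector $p$ is a rational function analytic at $0$. Here $p_i(0)=2$ for infeasible $i$. For feasible $i$ we have $p_i(0)=0$ and $p_i=(\bar M(\xi-\xi'))_i/b_i$. Therefore

$$p_i=\begin{cases}2+O(\|\xi\|),& i\text{ infeasible},\\ \sum_r a_{ir}\xi_r+O(\|\xi\|^2),& i\text{ feasible}.\end{cases}\tag{5.3}$$

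The coefficient $a_{ir}$ is $\bar m_{ir}/\bar q_i$ multiplied by $1$ if $r$ is feasible, by $-1$ if $r$ is infeasible and $\xi_r>0$, and by $3$ otherwise. All these coefficients are nonzero.

The *depth* of index $i$ is $L_i=-\log|\xi_i|$. The *logarithmic Jacobian* of a sequence of steps is the absolute value of its Jacobian determinant in the coordinates $L$. For one step, the Jacobian matrix in these coordinates has entries

$$\delta_{ir}+\frac{\xi_r}{p_i}\,\frac{\partial p_i}{\partial\xi_r}.\tag{5.4}$$

Fix a sufficiently small constant $\eta>0$. We say that $j$ *leads* if $|\xi_j|\le\eta$ and $0<|\xi_r|\le\eta|\xi_j|$ for all $r\ne j$.

**LEMMA 5.1.** *On the part of an orthant where $j$ leads, put $\zeta=|\xi_j|+\max_{r\ne j}|\xi_r/\xi_j|$. Then*

$$L_i'=\begin{cases}L_i-1+O(|\xi_j|),& i\text{ infeasible},\\ L_i+L_j-\log|a_{ij}|+O(\zeta),& i\text{ feasible}.\end{cases}$$

*The sign of $\xi_i'$ is positive in the first case and is that of $a_{ij}\xi_j$ in the second. The step is one-to-one on this set. Its logarithmic Jacobian is $1+O(\zeta)$ if $j$ is infeasible and $2+O(\zeta)$ if $j$ is feasible.*

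*Proof.* For feasible $i$, (5.3) gives $p_i=a_{ij}\xi_j(1+O(\zeta))$ and $\partial p_i/\partial\xi_r=a_{ir}+O(\zeta)$. The formulas and signs follow. The matrix (5.4) is within $O(\zeta)$ of the constant invertible matrix obtained from $I$ by adding $1$ in position $(i,j)$ for each feasible $i$. This gives the determinant. The set where $j$ leads is convex in the coordinates $L$, and $\zeta\le2\eta$ there, so the step is one-to-one when $\eta$ is small. □

The next lemma follows the iteration through one pivot. It uses two tests that exclude excessive cancellation. With tolerance $\epsilon$, they are

$$|b_i|\ge\epsilon\quad\text{for all }i,\tag{T1}$$

$$|p_i|\ge\epsilon|\xi_l|\quad\text{for all feasible }i,\qquad|\det DN|\ge\epsilon|\xi_l|^f.\tag{T2}$$

Here $l$ is an infeasible index of least depth, and $f$ is the number of feasible indices.

**LEMMA 5.2.** *Let $j$ be the index of either pivot in a round, and let $T$ be large. Suppose that, in the basis preceding the pivot, $\xi_j>0$ and $S=L_j$ satisfies*

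$$T^{2/5}/2\le S\le T,\qquad S+T^{2/5}/3\le L_i\le T^2\quad(i\ne j).$$

*As long as the indicated tests hold, the orbit passes through the following stages.*

(a) Doubling, *while $\xi_j\le\eta$. There are $S+O(1)$ steps, and $j$ leads in each. Every infeasible depth falls by $S+O(1)$. A feasible depth $L_i$ rises by*

$$\Sigma-S\log|\bar m_{ij}/\bar q_i|+O(1),$$

*where $\Sigma=S^2/2+O(S)$ is independent of $i$.*

(b) Exchange, *until $|b_j|\le\eta$, with* (T1) *required before each step at a tolerance of at least $2^{-2T^{1/3}}$. There are $O(1)$ steps, and each $L_i$ with $i\ne j$ changes by $O(T^{1/3})$. We then pass to the new basis, in which $j$ is feasible and $L_j=O(1)$.*

(c) Squaring, *while $j$ leads. There are $O(\log T)$ steps. The infeasible depths, and the differences $L_i-L_j$ for feasible $i$, change by $O(\log T)$. At the end, if $S'$ is the least infeasible depth, then*

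$$S'-O(1)\le L_j\le2S'+O(1).$$

(d) Handover, *a single step with* (T2) *required at a tolerance $\epsilon$. For infeasible $i$, the depth changes by $O(1)$ and $\xi_i'>0$. Each feasible depth rises by an amount between $S'-O(1)$ and $S'+\log(1/\epsilon)$.*

*The logarithmic Jacobian of any initial part of* (a)–(c) *is bounded below by a positive constant. That of* (d) *is at least a constant times $\epsilon$.*

*Proof.* (a) While $j$ leads, $\xi_j$ grows geometrically, so its values have a bounded sum. By Lemma 5.1, the feasible depths rise, and the differences between infeasible depths change by $O(1)$ in total. Hence $j$ keeps the lead by a margin of $T^{2/5}/3-O(1)$, and the values of $\zeta$ also have a bounded sum. Summing the formulas of Lemma 5.1 proves the claims, with $\Sigma$ the sum of the values of $L_j$. The product of the Jacobians is bounded below for the same reason.

(b) Put $h=-\bar q_j/\bar m_{jj}$ and $u=\xi_j/h$. The segment joining the two basic solutions is $0\le u\le1$ on the $\xi_j$-axis. Call a quantity *negligible* if it is $O(2^{-KT^{1/3}})$ for every fixed $K$. At the start, $\xi_i$ is negligible for $i\ne j$, and $u$ is bounded away from $0$ and $1$. Consider a step from any such point.

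By (T1) and the expansion (2.2), the matrix in (5.2) has determinant at least $\prod|b_i|\ge2^{-10T^{1/3}}$. So $p$ and its first derivatives are at most $2^{O(T^{1/3})}$ in magnitude. Row $j$ of (5.2) then gives $p_j=2-u$, with an error that is negligible together with its $\xi_j$-derivative. Thus $1-u'=(1-u)^2$ up to a negligible error, and the other $\xi_i'$ are again negligible. The stage therefore ends after $O(1)$ steps, with $u$ still bounded away from $0$ and $1$.

Next we bound $|p_i|$ below for $i\ne j$. If $b_i>0$, then $p_i=(b_i-b_i')/b_i$, and $b_i'-b_i$ differs negligibly from $\bar m_{ij}hu(1-u)$. So $|p_i|$ is at least a positive constant. If $b_i<0$, the table shows that $b_i$ is either negative on the whole segment or decreasing along it. Hence $b_i'<0$ and $p_i>1$. The depths therefore change by $O(T^{1/3})$.

The columns $r\ne j$ of (5.4) differ negligibly from those of $I$. Its determinant thus differs negligibly from $(2-2u)/(2-u)$, which is bounded below. The change of basis contributes the factor $|\bar m_{jj}\xi_j/b_j|$, which is also bounded below.

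(c) In the new basis $j$ leads, and the other depths lie between $T^{2/5}/4$ and $2T^2$. By Lemma 5.1, $L_j'=2L_j+O(1)\ge3L_j/2$. The infeasible depths, and the differences $L_i-L_j$ for feasible $i$, change by $O(1)$ per step. So $j$ loses the lead after $O(\log T)$ steps, and it loses it to an infeasible index. Comparing the last two points gives the bounds on $L_j$. Each step has logarithmic Jacobian at least $1$.

(d) Now $\|\xi\|=O(|\xi_l|)$, so (5.3) gives $p_i=O(|\xi_l|)$ for feasible $i$. The claims follow from (5.3) and (T2), since the logarithmic Jacobian equals $|\det DN|/\prod|p_i|$. □

**LEMMA 5.3.** *Consider the points at which a test is applied in Lemma 5.2 and whose depths are at most $k^3$. Those that fail the test at tolerance $\epsilon$ have measure $O(k^{15}\epsilon^{1/50})$ in the coordinates $L$.*

*Proof.* We first show that failure implies

$$|P(\xi)|\le C\epsilon|\xi^\alpha|,\tag{5.5}$$

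where $P$ is one of finitely many polynomials of degree at most $50$, and the monomial $\xi^\alpha$ occurs in $P$. For (T1), take $P=b_i$ and its nonzero constant term.

For (T2), fix the orthant. Cramer's rule gives $p_i=P_i/Q$ and $\det DN=P_*/Q^{10}$, where $Q(0)\ne0$, $\deg P_i\le5$, and $\deg P_*\le50$. On the $\xi_l$-axis, each feasible $p_i$ vanishes at $0$ to order exactly one, by (5.3). On that axis, row $i\ne l$ of $DN$ has only the diagonal entry $\pm p_i$, and the $(l,l)$ entry tends to $\pm2$. So $\det DN$ vanishes to order exactly $f$. Hence $\xi_l$ occurs in $P_i$ for feasible $i$, and $\xi_l^f$ occurs in $P_*$.

We use the following sublevel estimate [5]. If $P\not\equiv0$ has degree at most $d$, then the subset of $[-1,1]^5$ on which $|P|\le t\max_{[-1,1]^5}|P|$ has measure at most $C_dt^{1/d}$. By equivalence of norms, the maximum is at least a constant times the magnitude of any coefficient.

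Cover the range of depths by $O(k^{15})$ unit cubes $\prod[r_i,r_i+1]$, and on each substitute $\xi_i=2^{-r_i}v_i$. Since $1/2\le|v_i|\le1$, the measures $dv$ and $dL$ are comparable. Thus (5.5) holds on a part of each cube of measure $O(\epsilon^{1/50})$. □

**THEOREM 5.4.** *Let $c>1$, let $(q,M)$ be sufficiently close to $(-e,M_c)$, and let $M$ be generic. Then there is a set of regular starting points of positive measure in $E^{10}$ from which the absolute Newton iteration does not converge. Along these orbits $\min_i|z_i^{(k)}|\to0$, whereas the solution has $\bar z>0$.*

*Proof.* We first consider orbits that start in $\Omega$. Let $\Gamma$ be the logarithmic Jacobian from time $0$ to the current time $k$. An orbit is in *state $H(T)$* if, in the basis $B_0$ with the current labels, $\xi_2=2^{-T}$ and

$$\begin{gathered}T^{2/5}\le L_1-T\le T^{3/5},\qquad \tfrac32T\le L_0,L_3,L_4\le5T,\qquad L_3\ge L_4,\\ k\le T^{3/5},\qquad\Gamma\ge2^{-T^{3/10}}.\end{gathered}$$

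For large $T_0$, choose a unit cube $U$ in the coordinates $L$, with $\xi>0$, each of whose points is in some state $H(T)$ with $T\ge T_0$ at time $0$. A test at time $k$ is given the tolerance $2^{-k^{1/3}}$, except that the second handover of each round is given the tolerance $2^{-k^{1/2}}$.

*Step 1. If the tests hold, a round leads from $H(T)$ to $H(T')$ with $T'=T^2/2+O(T)$.*

Apply Lemma 5.2 with $j=2$ and $S=T$. After the exchange, $L_0,L_3,L_4$ all equal $T^2/2+O(T)$. By (5.1) and the initial bounds $0\le L_3-L_4\le5T$, the difference $L_3-L_4$ lies between two positive multiples of $T$. Indices $3$ and $4$ are infeasible from now on, so this difference changes by only $O(T^{1/3})$ in the rest of the round.

The infeasible index of least depth is $1$. After the handover,

$$T^{2/5}/2\le L_1\le2T^{3/5},\qquad 2L_1-O(1)\le L_2\le3L_1+O(T^{1/3}),$$

and the other depths are still $T^2/2+O(T)$.

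Hence Lemma 5.2 applies with $j=1$. Here (T1) holds automatically, since no $b_i$ with $i\ne1$ changes sign along the segment. After the exchange, $L_0,L_3,L_4$ are all asymptotic to $T^2/2$, while $L_2=O(T^{6/5})$ and $L_1=O(1)$. The infeasible index of least depth is now $4$. Let $T'=T^2/2+O(T)$ be its depth after the handover. Stages (c) and (d) give

$$(2-o(1))T'\le L_0,L_1,L_2\le(4+o(1))T',\qquad L_0-L_1=(1+o(1))T'.$$

Moreover, $L_3-T'$ is of order $\sqrt{T'}$, the time is $(1+o(1))T$, and $\Gamma\ge2^{-2\sqrt T}$. After relabeling $i$ as $i-2$, the orbit is in state $H(T')$.

Every test in this round occurs at a time $k=(1+o(1))T$, at a point with depths $O(k^2)$. At the tests of the first pivot, $\Gamma\ge2^{-O(k^{3/10})}$. At the second handover, $\Gamma\ge2^{-O(k^{1/3})}$. So whenever a test of tolerance $\epsilon$ can fail,

$$\Gamma\ge\epsilon^{o(1)},\tag{5.6}$$

uniformly as $k\to\infty$.

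*Step 2. At most $2^{O(\log^2k)}$ orbits from $U$ that pass all tests before time $k$ arrive at a given point at time $k$.*

By Step 1, such an orbit has begun $O(\log\log k)$ rounds. There are therefore $k^{O(\log\log k)}$ possible lists of the times at which its stages begin. Fix one list and trace the orbit backwards.

By Lemma 5.1, every step of a doubling stage except the first starts in a known orthant, and so has a unique preimage. There are $O(\log k)$ other steps in all. For each of these, and each of the $2^{10}$ sign patterns, (2.1) gives five quadratic equations for the preimage in $\Omega$. The preimages in question are nonsingular solutions, since $\det DN\ne0$ there. By Bézout's theorem there are at most $2^{15}$ of them in all. The bound follows.

*Step 3. Most orbits from $U$ pass every test.*

Consider the points of $U$ whose first failure occurs at time $k$, at a test of tolerance $\epsilon$. By the change of variables formula, Step 2, (5.6), and Lemma 5.3, their measure is at most

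$$2^{O(\log^2k)}\,\epsilon^{-o(1)}\,O(k^{15}\epsilon^{1/50})\le2^{-k^{1/3}/100}$$

for large $k$. There are two possible tolerances at each time, and no test occurs before time $T_0/2$. For large $T_0$ the sum of these bounds is less than $1/2$. Hence a set $G\subset U$ of positive measure passes all tests.

An orbit from $G$ completes infinitely many rounds, with $T\to\infty$, and none of its components vanishes. It accumulates at the basic solutions of all five shifts of $B_0$. These have different supports, so the absolute values of the iterates do not converge. Throughout a round $z_4$ is nonbasic with depth at least $T$, and so $\min_i|z_i^{(k)}|\to0$.

Finally, $N(G)$ has positive measure in $\Omega$, and it lies in the image of $N_0$ because $N(x)=N_0(|x|)$. Since $N_0$ is a submersion, $N_0^{-1}(N(G))$ has positive measure in $E^{10}$. □

For $1<c<\sqrt5-1$, the theorem gives an open set of problems with positive definite matrices. Since $\beta$ is continuous and $\beta(M_c)=c$, it also shows that Theorem 3.2 becomes false if $4/5$ is replaced by any constant greater than $1$.

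## 6. Chemical equilibrium systems

The delays above depend on the fact that a variable near zero can recover only by repeated multiplication. In a mass balance equation with a positive right-hand side, the hyperplane on which the corresponding variable vanishes is not invariant. This is a structural difference between the two applications compared in [15], but it does not ensure global convergence.

Consider an ideal mixture of species $\mathrm X$, $\mathrm Y$, $\mathrm{XY}$, and $\mathrm X_4\mathrm Y_3$ with unit equilibrium constants. Its balance equations are

$$x_1+x_1x_2+4x_1^4x_2^3=t_1,\qquad x_2+x_1x_2+3x_1^4x_2^3=t_2.\tag{6.1}$$

**PROPOSITION 6.1.** *For any $t_1,t_2>0$, the absolute Newton iteration for (6.1) tends to infinity whenever both starting coordinates are sufficiently large.*

*Proof.* Write the residual as $r=\sum_a x^aa-t$, summed over the four exponent vectors $a$. The Newton point has components $x_i(1-d_i)$, where $Hd=r$ and $H=\sum_ax^aaa^t$. The vector $d^*=(-2,3)^t$ has inner product $1$ with both $(1,1)^t$ and $(4,3)^t$. Hence

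$$H(d-d^*)=(3x_1-t_1,\ -2x_2-t_2)^t.$$

For $x_1,x_2\ge1$, the least eigenvalue of $H$ is at least a constant times $x_1x_2$. So $d=d^*+O(1/x_1+1/x_2)$. When both coordinates are large, a step multiplies them by factors close to $3$ and $2$, respectively. □

These starting points lie outside the physical range $x_i\le t_i$, so the proposition says nothing about starts within that range.

## 7. Conclusion

For $\beta(M)<4/5$ and $q$ without zero components, the absolute Newton method converges with probability one, with no line search or embedding parameter. This guarantee has little practical value, since a bidiagonal problem can require doubly exponentially many steps. For some positive definite matrices the method can instead follow a cycle of ten infeasible bases forever, with a round of length $T$ followed by one of length about $T^2/2$. In floating point arithmetic, the very small variables that arise in either case would underflow to zero and then stay there. We have not examined which mechanism produced the failures reported in [15].

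Several questions remain. The best constant in Theorem 3.2 lies between $4/5$ and $1$. No upper bound on the typical number of steps has been proved here. The counterexamples of §5 are nonsymmetric, and almost sure convergence for all symmetric positive definite matrices is undecided.

## References

[1] M. Aganagic, *Newton's method for linear complementarity problems*, Math. Programming, 28 (1984), pp. 349–362.

[2] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, *(Doubly) exponential lower bounds for follow the regularized leader in potential games*, arXiv:2601.23248, 2026.

[3] I. Ben Gharbia and J. Ch. Gilbert, *Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix*, Math. Programming, 134 (2012), pp. 349–364.

[4] H. Bruin, R. Fokkink, G. Gu, and C. Roos, *On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization*, Chaos, 24 (2014), 043132.

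[5] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8 (2001), pp. 233–248.

[6] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[7] A. Gaunersdorfer, *Time averages for heteroclinic attractors*, SIAM J. Appl. Math., 52 (1992), pp. 1476–1489.

[8] G. Li, Y. Wei, Y. Chi, and Y. Chen, *Softmax policy gradient methods can take exponential time to converge*, arXiv:2102.11270, 2021.

[9] K. Meintjes and A. P. Morgan, *A methodology for solving chemical equilibrium systems*, Appl. Math. Comput., 22 (1987), pp. 333–361.

[10] R. D. C. Monteiro, I. Adler, and M. G. C. Resende, *A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension*, Math. Oper. Res., 15 (1990), pp. 191–214.

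[11] W. D. Morris, Jr., *Randomized pivot algorithms for P-matrix linear complementarity problems*, Math. Programming, 92 (2002), pp. 285–296.

[12] K. G. Murty, *Computational complexity of complementary pivot methods*, Math. Programming Study, 7 (1978), pp. 61–73.

[13] M. Radons and S. M. Rump, *Convergence results for some piecewise linear solvers*, arXiv:2012.02520, 2020.

[14] A. C. Stickney and L. T. Watson, *Digraph models of Bard-type algorithms for the linear complementarity problem*, Math. Oper. Res., 3 (1978), pp. 322–333.

[15] L. T. Watson, J. P. Bixler, and A. B. Poore, *Continuous homotopies for the linear complementarity problem*, SIAM J. Matrix Anal. Appl., 10 (1989), pp. 259–277.
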